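# From well-connected to correct: the critical resolution of the Leiden algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated Leiden algorithm converges to a subset optimal partition, in which no part of any community can be moved profitably. We ask whether such a partition must be correct, and we show that the answer changes abruptly at the default resolution $\gamma=1$ of modularity. Consider a stochastic block model with average degree $d$. If $\gamma\le 1-K\log d/d$, and $\gamma$ is not so low that blocks merge, every subset optimal partition recovers the blocks. Leiden then converges to the planted partition from any starting point, down to the information-theoretic threshold in the symmetric model. If $\gamma\ge 1-1/d$ and $K\log n\le d\le n^c$, the same networks contain uninformative partitions from which Leiden never escapes. For arbitrary networks, we prove a tight a priori bound on the modularity attained by Leiden, which vanishes at $\gamma=1$. For dense networks and $\gamma<1$, we prove that a suitable degree of randomness in the refinement phase yields well-connected communities within polynomially many iterations.

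## I. Introduction

Communities in large networks are commonly found by maximising modularity [1] with the Louvain algorithm [2] or its successor, the Leiden algorithm of Traag, Waltman and van Eck [3]. Leiden comes with an unusually strong guarantee. When iterated, it converges to a *subset optimal* partition, in which none of the exponentially many subsets of a community can be moved with profit.

A user would like to know three further things. Are these the right communities? How good is their modularity? How many iterations are needed? The second question is posed as an open problem at the end of [3].

Earlier work answers these questions for other procedures. The global maximiser of modularity is consistent in stochastic block models [4, 5]. Variants of the local moving phase recover the blocks when they start from a random balanced partition with the correct number of parts [6, 7]. Without balance, moves of single nodes can get stuck in a partition that merges two blocks [8], but such a partition is not subset optimal. Convergence times are known for moves of single nodes [9], which do not involve the refinement phase. To our knowledge, it has not been determined whether subset optimality excludes bad partitions, even in a block model with a very strong signal.

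In this paper, we show that this depends on the resolution parameter $\gamma$, and that the default value $\gamma=1$ lies just on the wrong side of a sharp transition. Our main result locates the transition in block models between $1-K\log d/d$ and $1-1/d$, where $d$ is the average degree and $K$ is a constant (Section III A). We then determine the best possible a priori bound on modularity (Section III B). Finally, we bound the number of iterations for dense networks (Section III C). All results concern the unmodified algorithm. The main text explains the results, and the appendices contain the formal statements and proofs.

## II. Leiden algorithm

At resolution $\gamma$, two disjoint sets of nodes attract each other if the number of edges between them exceeds $\gamma$ times the number expected from their degrees. Leiden moves nodes greedily between communities. It then refines each community by random mergers, with a degree of randomness $\theta>0$, and repeats the procedure with the refined communities as nodes. A complete run is called an iteration, and each iteration starts from the output of the previous one.

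The following guarantees are proved in [3].

1. After each iteration, the partition is *$\gamma$-separated*: no two communities attract each other.
2. In the limit, the partition is subset optimal. In particular, it is *uniformly $\gamma$-dense*: no community can be split with profit.

We write $Q$ for ordinary modularity, evaluated at resolution one, and $Q^*$ for its maximum.

## III. Critical resolution

If $\gamma<1$, every set of nodes is attracted to the network as a whole. A community that is attracted to no other community must therefore contain at least a fraction $1-\gamma$ of its own edge ends. At $\gamma=1$, this constraint disappears, and a community can be stable simply by spreading its edges evenly over many other communities. Table I summarises the consequences.

**Table I.** What the iterated Leiden algorithm guarantees on either side of the transition.

| | Fixed $\gamma<1$ | $\gamma=1$ |
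|---|---|---|
| Sparse block model, worst starting point | Recovery, unless $\gamma$ merges blocks | Trapped at $Q\approx 2/d$ |
| Arbitrary network | $Q\ge(1-\gamma)\bigl(1-\frac{1-Q^*}{\gamma}\bigr)$ | $Q\to0$ is possible while $Q^*\to1$ |

### A. Planted communities

Consider a block model with $n$ nodes and a fixed number $k$ of blocks, possibly of different sizes and densities. Let $\mu<1$ be the largest ratio between the mean number of edges joining two different blocks and the number expected from their degrees. The following statements hold with high probability, for suitable constants $K$ and $c$.

1. **Recovery** (Theorem 3). If $d\to\infty$ and $\mu+\varepsilon\le\gamma\le1-K\log d/d$, every subset optimal partition misclassifies at most $ne^{-cd}$ nodes.
2. **Traps** (Theorem 8). If $K\log n\le d\le n^c$ and $1-1/d\le\gamma\le d$, there is a starting partition from which Leiden remains forever at modularity $(2+o(1))/d$, with no community larger than $n^{0.92}$.

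Suppose that the blocks have equal size, with edge probabilities $a\log n/n$ within blocks and $b\log n/n$ between blocks, where $a>b>0$. If $(\sqrt a-\sqrt b)^2>k$, then in the first range of resolutions the planted partition is the *only* subset optimal partition. Leiden converges to it from any starting point, without knowing $k$. If $(\sqrt a-\sqrt b)^2<k$, no method achieves exact recovery [10]. At lower degrees, our error exponent equals the minimax exponent [11].

The traps are harder to obtain. We divide the network into about $n^{1/10}$ cells, each of which contains the blocks in the same proportions as the whole network. A cell is held together by a skeleton with barely more edges than nodes. Some subsets of the cells can still be moved with profit. We show that the total profit available from such moves is too small to pay for dismantling a cell or for merging many cells.

### B. Arbitrary networks

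Uniform $\gamma$-density alone cannot ensure positive modularity, because the singleton partition has this property. Together with $\gamma$-separation it does. For $\gamma<1$, every limit of the Leiden algorithm satisfies
$$Q\ \ge\ (1-\gamma)\Bigl(1-\frac{1-Q^*}{\gamma}\Bigr),$$
and this bound is tight wherever it is positive (Theorem 9). The best choice of $\gamma$ gives $Q\ge(1-\sqrt{1-Q^*})^2$. Raising the resolution gradually to one gives $Q\ge Q^*-1/e-\varepsilon$ (Corollary 10).

There is no such bound when Leiden is run directly at $\gamma\ge1$. On some networks with $Q^*\to1$, every run from the singleton partition yields $Q\to0$, regardless of the number of iterations (Theorem 11).

### C. Number of iterations

Suppose that all degrees are at least a constant fraction of $n$, and fix $\gamma<1$ and $\varepsilon>0$. In expectation, all but
$$\exp\bigl(O(1/\theta+\theta\log^2 n)\bigr)$$
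iterations then return a uniformly $(\gamma-\varepsilon)$-dense partition (Theorem 13). This number is quasi-polynomial for fixed $\theta$ and polynomial for $\theta=1/\log n$. The remaining iterations satisfy the modularity bound above, up to an error that vanishes with $\varepsilon$.

The proof shows that the refinement phase occasionally imitates the greedy approximation scheme of Mathieu and Schudy [12]. Approximation schemes for modularity in dense networks were already known [13]. The new point is that Leiden's own refinement phase finds the bad cuts.

## IV. Discussion

Slightly below resolution one, subset optimality implies statistically optimal recovery and a tight bound on modularity. At resolution one, it implies neither.

Several questions remain open. For sparse networks, our positive results concern the limit of the algorithm, and we give no useful bound on the time needed to reach it. In particular, the additive error $1/e$ does not compete with the polynomial-time error $0.3790$ of [14]. Our traps in block models require a special starting partition, and we do not know whether Leiden enters such a trap from the singleton partition. Finally, our two bounds on the distance of the critical resolution from one differ by a factor of order $\log d$.

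## Appendix A: Mathematical notation

Let $G$ be an undirected graph on a set $V$ of $n$ nodes, with non-negative adjacency matrix $A$. For $S,T\subseteq V$, define
$$E(S,T)=\sum_{u\in S,\,v\in T}A_{uv},\qquad \operatorname{vol}(S)=E(S,V),\qquad B(S,T)=E(S,T)-\gamma\frac{\operatorname{vol}(S)\operatorname{vol}(T)}{2m},$$
where $2m=\operatorname{vol}(V)$. For a partition $\mathcal P$, let $\operatorname{cut}(\mathcal P)$ be the fraction of the edge weight that runs between communities, and let $\Pi(\mathcal P)=\sum_{C\in\mathcal P}(\operatorname{vol}(C)/2m)^2$. Leiden maximises
$$\mathcal H(\mathcal P)=\tfrac12\sum_{C\in\mathcal P}B(C,C)=m\bigl(1-\operatorname{cut}(\mathcal P)-\gamma\Pi(\mathcal P)\bigr),$$
while $Q=1-\operatorname{cut}-\Pi$. A *move* transfers a set $S\subseteq C\in\mathcal P$ to another, possibly empty, community $D$. It changes $\mathcal H$ by $B(S,D)-B(S,C\setminus S)$, and it is *improving* if this change is positive.

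**Definition 1.** A partition is

- *$\gamma$-separated* if $B(C,D)\le0$ for all distinct communities $C$ and $D$;
- *node optimal* if no move of a single node is improving;
- *uniformly $\gamma'$-dense* if $E(S,C\setminus S)\ge\gamma'\operatorname{vol}(S)\operatorname{vol}(C\setminus S)/2m$ for all $S\subseteq C\in\mathcal P$;
- *subset optimal* if no move is improving.

Subset optimality implies the other three properties for all $\gamma'\le\gamma$.

We use the following facts from [3, Appendices A and D]. Leiden changes the partition only by improving moves. Each moved set is a node of the current aggregate graph and is sent to its best community. Every local moving phase examines all nodes of that graph. Every iteration returns a $\gamma$-separated partition. With probability one, the sequence of outputs is eventually constant and subset optimal. The refinement phase is recalled in Appendix E.

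Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$.

**Lemma 1.** If $\mathcal P$ is $\gamma$-separated, then $B(C,C)\ge(1-\gamma)\operatorname{vol}(C)$ for all $C\in\mathcal P$, and $\operatorname{cut}(\mathcal P)+\gamma\Pi(\mathcal P)\le\gamma$.

*Proof.* We have $(1-\gamma)\operatorname{vol}(C)=B(C,V)\le B(C,C)$. Summing over $C$ gives the second claim. ∎

## Appendix B: Recovery below the critical resolution

This appendix shows that all subset optimal partitions of a block model are close to the planted partition.

**Definition 2.** In the *block model*, $V$ consists of $k\ge2$ blocks $V_i$ of sizes $(\alpha_i+o(1))n$. Two nodes in $V_i$ and $V_j$ are adjacent, independently of all other pairs, with probability $(d/n)\,\omega_i\omega_j\Omega_{ij}$. The constants $\alpha_i$, $\omega_i$ and $\Omega_{ij}=\Omega_{ji}$ are positive. With $\pi_i=\alpha_i\omega_i$, they are normalised by $\sum_i\pi_i=1$ and $\sum_j\Omega_{ij}\pi_j=1$ for all $i$. We assume that $\mu=\max_{i\ne j}\Omega_{ij}<1$, which implies $\Omega_{ii}>1$.

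Any symmetric matrix of positive edge probabilities with fixed ratios can be normalised in this way. In the *symmetric* model, the blocks have equal size, and the probabilities are $p$ within blocks and $q$ between blocks. We write $\hat p=O(d/n)$ for the largest edge probability and $\omega(S)=\sum_i\omega_i|S\cap V_i|$. Constants may depend on the model.

We first collect two standard estimates.

**Lemma 2.** Let $d\to\infty$ and $0<\beta<1$. There are constants $K_1$ and $K_2$ such that, with $s_0=\lceil K_1n\log d/d\rceil$, the following hold whp.

(a) If $|S|\ge s_0$, then $\operatorname{vol}(S)=(1\pm\beta)\,d\,\omega(S)$. If $S$ and $T$ are disjoint and $|S|,|T|\ge s_0$, then $E(S,T)$ is within a factor $1\pm\beta$ of its mean.

(b) If $|S|\le s_0/\beta$, then $E(S,S)\le K_2|S|\log d$.

*Proof.* There are at most $(en/s)^s\le d^s$ sets of a given size $s\ge s_0$. The mean of $E(S,T)$ is at least a constant times $K_1(|S|+|T|)\log d$, and the mean of $\operatorname{vol}(S)$ is $(1+o(1))d\,\omega(S)$. For large $K_1$, Chernoff's inequality and a union bound give (a).

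For (b), let $t=\frac12K_2\log d$, let $s\le s_0/\beta$, and let $y=es\hat p/t$. For large $K_2$, we have $y\le e^{-2}$ and $en/s\le d/y$. A given set of size $s$ spans at least $ts$ edges with probability at most $y^{ts}$. The union bound is therefore at most $\sum_s(dy^{t-1})^s\le\sum_s d^{-s}=o(1)$. ∎

A partition *misclassifies at most $x$ nodes* if it has distinct communities $C_1,\dots,C_k$ with $\sum_i|V_i\setminus C_i|\le x$.

**Theorem 3.** For every $\varepsilon>0$, there are constants $K,c>0$ with the following property. Let $d\to\infty$ and $\mu+\varepsilon\le\gamma\le1-K\log d/d$. Then whp every partition that is $\gamma$-separated, node optimal and uniformly $(\mu+\varepsilon)$-dense misclassifies at most $ne^{-cd}$ nodes. In the symmetric model, it misclassifies at most $ne^{-(1-o(1))I}$ nodes, where $I=\frac nk(\sqrt p-\sqrt q)^2$.

*Proof.* Apply Lemma 2 with a sufficiently small constant $\beta\le1/(k+1)$. Call a community *small* if it has at most $s_0/\beta$ nodes, and *large* otherwise.

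For a small community $C$, Lemmas 1 and 2(b) give
$$(1-\gamma)\operatorname{vol}(C)\le E(C,C)\le K_2|C|\log d,$$
so that $\operatorname{vol}(C)\le(K_2/K)\,d\,|C|$. If $K>2K_2/\min_i\omega_i$, Lemma 2(a) implies that the small communities together contain fewer than $s_0$ nodes.

Let $C$ be large, and let $S$ be its largest intersection with a block, which we call its main block. Then $|S|\ge s_0$. If also $|C\setminus S|\ge s_0$, then
$$E(S,C\setminus S)\le(\mu+O(\beta))\frac{\operatorname{vol}(S)\operatorname{vol}(C\setminus S)}{2m},$$
contrary to uniform density. Hence $|C\setminus S|<s_0\le\beta|C|$. If two large communities $C$ and $D$ had the same main block $V_i$, we would obtain
$$E(C,D)\ge(\Omega_{ii}-O(\beta))\frac{\operatorname{vol}(C)\operatorname{vol}(D)}{2m},$$
contrary to separation, since $\Omega_{ii}>1$.

Let $X$ be the set of nodes that lie in a small community or outside the main block of their community. We have shown that $|X|\le(k+1)s_0=o(n)$. Consequently, each block $V_i$ is the main block of exactly one large community $C_i$, and $X=\bigcup_i(V_i\setminus C_i)$. Lemma 2(a), applied to a superset of $X$, gives $\operatorname{vol}(X)=o(m)$. Also, $\operatorname{vol}(V_j)/2m=\pi_j+o(1)$ whp.

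We finish with a local argument of the kind used in [10]. Define
$$z_0(v)=0,\qquad z_j(v)=E(v,V_j)-\gamma\pi_j\deg(v)\quad(1\le j\le k).$$
Let $v\in X\cap V_i$ lie in community $C$. Put $j=0$ if $C$ is small, and otherwise let $C=C_j$. Node optimality gives $B(v,C_i)\le B(v,C\setminus v)$. Hence, for some deterministic $\eta=o(1)$,
$$z_i(v)-z_j(v)\le\eta\deg(v)+2E(v,X).$$
By Lemma 2(b), at least half of the nodes in $X$ have $E(v,X)\le2K_2\log d$. Thus $|X|$ is at most twice the number of nodes $v$ for which
$$z_i(v)-z_j(v)\le\eta\deg(v)+4K_2\log d\quad\text{for some }j\ne i,\tag{B1}$$
where $V_i$ is the block of $v$. This condition does not involve the partition.

For $j\ge1$, the mean of $z_j(v)$ is $d\omega_i\pi_j(\Omega_{ij}-\gamma+o(1))$. This is positive and of order $d$ for $j=i$, and negative otherwise. By Bernstein's inequality, (B1) has probability at most $e^{-2cd}$ for some $c>0$. Markov's inequality proves the first claim.

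In the symmetric model, write $d_j=E(v,V_j)$. Then $z_i-z_j=d_i-d_j$ for $j\ge1$, and $z_i\ge\frac1k\sum_{j\ne i}(d_i-d_j)$. So (B1) implies $d_i-d_j\le2\eta\deg(v)+8K_2\log d$ for some other block $V_j$. With $\lambda=\frac12\log(p/q)$,
$$\mathbb E\,e^{\lambda(d_j-d_i+2\eta\deg(v))}\le\exp\Bigl(\tfrac nk\bigl[p(e^{-\lambda}-1)+q(e^\lambda-1)\bigr]+o(d)\Bigr)=e^{-I+o(d)}.$$
Since $I$ is of order $d$, (B1) has probability at most $e^{-(1-o(1))I}$, and Markov's inequality applies again. ∎

For $p=a\log n/n$ and $q=b\log n/n$ with $(\sqrt a-\sqrt b)^2>k$, the bound is less than one. An optimal partition is always subset optimal, so the planted partition is then the unique subset optimal partition.

## Appendix C: Traps above the critical resolution

In this appendix, we consider the block model with
$$K\log n\le d\le n^c,\qquad 1-1/d\le\gamma\le d,$$
where $K$ is a large and $c$ a small constant. Let $r=\lfloor n^{1/10}\rfloor$ and $h=\log^{-6}n$. The symbol $\Lambda$ denotes a constant multiple of a fixed power of $d$. It may be increased finitely many times, and $c$ is chosen so that always $\Lambda\le r^{1/10}$. Whp all degrees are $O(d)$ and $2m=(1+o(1))dn$.

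### 1. Construction of the trap

We use the following form of [15, Theorem 1.6]. Suppose that a uniformly random member of a family of $s$-element sets contains each fixed set $S$ with probability at most $\rho^{|S|}$. Then a random subset of the ground set with density $K_0\rho\log s$ contains a member of the family with probability tending to one as $s\to\infty$. Here $K_0$ is an absolute constant. The next lemma is a version of [15, Theorem 7.1].

**Lemma 4.** Let $F$ be a graph on $N$ nodes with all degrees equal to two or three. Suppose that every edge set $S$ of $F$ contains a forest with at least $(1-1/\log N)|S|$ edges. For a sufficiently large constant $K'$, the random graph $G(N,K'\log N/N)$ contains a copy of $F$ whp.

*Proof.* Let $S$ be an edge set that is isomorphic to a subgraph of $F$, with $v$ nodes and a largest forest of $f\ge v/2$ edges. At most $N^{v-f}3^f$ injections embed $S$ in $F$, out of at least $(N/e)^v$ injections. A random copy of $F$ therefore contains $S$ with probability at most $(3e^2/N)^f\le(3e^3/N)^{|S|}$. ∎

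We now construct a spanning subgraph $J$ of $G$, called the *skeleton*. Its components $Z_1,\dots,Z_r$ are the *cells*, and $\mathcal P_0$ is the partition into cells. We write $\partial Y$ for the number of skeleton edges that leave a set $Y$.

**Lemma 5.** There is a randomised procedure that whp finds a skeleton with the following properties.

(a) Each cell $Z$ has $(1+o(1))n/r$ nodes, has maximum degree at most five and is 2-edge-connected. Moreover, $\partial Y\ge h|Y|$ for all $Y\subseteq Z$ with $|Y|\le\frac34|Z|$.

(b) Conditional on $J$, any $t$ given pairs outside $J$ are all edges of $G$ with probability at most $\hat p^{\,t}$.

(c) Whp $B(Z_i,Z_j)\le-n/(2r^2)$ for all $i\ne j$, the cells contain $(1+o(1))n$ edges of $G$ in total, and each cell has a fraction $\alpha_i+o(1)$ of its nodes in each block $V_i$.

*Proof.* Write $G=G_1\cup G_2$ with independent graphs $G_1$ and $G_2$. In $G_2$, each pair is present with probability $1/(n\log n)$, and the probabilities in $G_1$ are reduced accordingly.

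Let $\ell=\lceil\log^4n\rceil$. By Lemma 4, whp each block can be covered by disjoint cycles of $G_1$ of length $\ell$ or $\ell+1$. Let $J_1$ be the first such cover of $V$ in a fixed order, and let $N=(1+o(1))n/\ell$ be its number of cycles. Mark $\ell$ nodes on each cycle, and call two cycles adjacent if $G_2$ joins two of their marked nodes. This defines a binomial random graph on the cycles, with edge probability $(1+o(1))\log^3n/N$.

There are 2-edge-connected cubic graphs of every large even order with edge expansion bounded away from zero [16]. Let $F$ have $r$ components, each with $\lfloor N/r\rfloor$ or $\lceil N/r\rceil$ nodes and $N$ nodes in total. Each component is obtained from such a cubic graph by replacing its edges with paths of lengths between $\log N$ and $3\log N$. Deleting one edge from every complete path turns any subgraph of $F$ into a forest, so Lemma 4 applies.

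List in uniformly random order all sets of pairs of marked nodes that realise a copy of $F$ on the cycles, using one pair for each edge. Let $J_2$ be the first set that is contained in $G_2$, and let $J=J_1\cup J_2$.

In (a), only the expansion needs an argument. Suppose that a graph is divided into connected parts with sizes of order $s$, whose contraction has maximum degree three and edge expansion at least $h'$, where $h'\le1$. Let a set $Y$ with at most three quarters of the nodes miss $y_0$ parts, split $y_1$ parts and contain $y_2$ parts. Its boundary is at least $y_1$, and also at least $h'\min(y_2,y_0+y_1)-3y_1$. Since $y_2=O(y_0+y_1)$, the boundary is at least a constant times $h'|Y|/s$. We apply this first to $F$, assigning half of each path to each of its ends, and then to $J$, with the cycles as parts. The resulting expansion is at least a constant times $1/(\ell\log n)$, which exceeds $h$.

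For (b), fix $J_1$, $J_2$ and the random list. On the remaining edge variables of $G_1$ and $G_2$, we have conditioned only on the absence of all earlier candidates. This is a decreasing event. By Harris's inequality, it cannot raise the probability of an increasing event.

For (c), let $m_1$ be the number of edges of $G_1$. Then $m=m_1+o(n)$ whp. The choice of $J_2$ is invariant under permutations of the cycles. Given $G_1$ and the existence of $J_2$, the cycles are therefore distributed uniformly at random over cells of the prescribed sizes. Exchanging two cycles changes each quantity below by $O(d\ell)$. At most $m_1-n$ edges of $G_1$ join different cycles. The bounded differences inequality for permutations thus gives, whp for all $i\ne j$,
$$E_{G_1}(Z_i,Z_j)\le\frac{2(m_1-n)}{r^2}+n^{0.6},\qquad\operatorname{vol}_{G_1}(Z_i)\ge\frac{2m_1}r-n^{0.6}.$$
It also gives the stated block proportions. By the inequalities of Harris and Chernoff, whp $G_2$ has $o(n/r^2)$ edges between any two cells. Since $2m_1/d=(1+o(1))n$,
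$$r^2B(Z_i,Z_j)\le2(m_1-n)-(1-1/d)\,2m_1+o(n)=-n+o(n).$$
Finally, $J$ has $n+O(N)$ edges. By (b), the expected number of other edges inside cells is $O(dn/r)=o(n)$. ∎

### 2. Partitions near the trap

We need some terminology to compare a partition $\mathcal P$ with $\mathcal P_0$.

**Definition 3.** A community is the *home* of a cell if it contains more than half of the cell. A node is *displaced* unless it lies in the home of its cell, and $X$ is the set of displaced nodes. The partition $\bar{\mathcal P}$ is obtained from $\mathcal P_0$ by merging cells with a common home, and its parts are called *classes*. Let $M$ be the number of pairs of cells with a common home. We call $\mathcal P$ *near* if $M\le r^{1/3}$ and $|X|\le n/\sqrt r$.

A class contains at most $g=1+\sqrt{2M}$ cells.

A skeleton edge is *broken* if it joins different communities. An edge outside the skeleton is *new* if it lies inside a community and has an end in $X$. A new edge is *inner* if both ends are in $X$, and *outer* otherwise. The components of $J[X]$ are called *regions*. Deleting the broken edges divides the regions into *fragments*.

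For a region $Y$, let $L_Y$ be the number of broken edges that touch $Y$ minus the number of fragments in $Y$. Counting the ends of broken edges gives
$$\sum_{T}(\partial T-2)=2L_Y-\partial Y,\tag{C1}$$
where the sum is over the fragments $T$ of $Y$. Every term is non-negative by 2-edge-connectivity. We claim that
$$L_Y\ge1,\qquad\partial Y\le2L_Y,\qquad|Y|\le10L_Y/h.\tag{C2}$$

If the cell $Z$ containing $Y$ has a home, this follows from (C1) and Lemma 5(a). Otherwise $Y=Z$, and each fragment has at most $|Z|/2$ nodes. Adding one fragment at a time, we find a connected union of fragments $Y'$ with $\frac14|Z|\le|Y'|\le\frac34|Z|$. Its complement in $Z$ has at most $\partial Y'/2$ components. If $Z$ has $f$ fragments, it therefore has at least $\partial Y'+f-1-\partial Y'/2$ broken edges. Hence $L_Y\ge h|Z|/8-1\ge h|Z|/10$, which proves (C2).

**Definition 4.** A *defect* is a maximal collection of regions connected by inner edges. Consider a defect with $a$ regions and $a-1+u$ inner edges, and let $L$ be the sum of $L_Y$ over its regions. A *piece* is a maximal collection of its fragments connected by inner edges. Let $\tau=\sum\max(t-1,0)$, where the sum is over the pieces and $t$ is the number of outer edges of a piece. The *excess* of the defect is $j=u+\tau$. The defect is *heavy* if $j>L/2$.

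The following lemma shows that only heavy defects can improve a near partition.

**Lemma 6.** Whp every partition $\mathcal P$ satisfies
$$\mathcal H(\mathcal P)-\mathcal H(\mathcal P_0)\le-\frac{Mn}{2r^2}+\sum_{\text{defects}}\Bigl(j-L+\frac{\Lambda gL}{r}\Bigr).$$

*Proof.* Lemma 5(c) gives $\mathcal H(\bar{\mathcal P})-\mathcal H(\mathcal P_0)\le-Mn/(2r^2)$. The partitions $\mathcal P$ and $\bar{\mathcal P}$ agree outside $X$. In passing from $\bar{\mathcal P}$ to $\mathcal P$, we gain at most the new edges and we lose all broken edges.

Consider a defect with $f$ fragments and $s$ pieces. The multigraph of inner edges on the regions has cycle rank $u$. Identifying vertices cannot lower the cycle rank, so the same edges on the fragments have cycle rank at most $u$. There are thus at most $f-s+u$ inner edges. There are at most $s+\tau$ outer edges and exactly $f+L$ broken edges. The net gain in edges is at most $j-L$.

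The term $\gamma m\Pi$ falls by at most $\gamma\operatorname{vol}(X)\max_{D\in\bar{\mathcal P}}\operatorname{vol}(D)/2m\le\Lambda g|X|/r$. By (C2), $|X|\le(10/h)\sum L$. ∎

We next show that heavy defects are rare.

**Lemma 7.** Whp, in every near partition, at most $\Lambda n/r$ heavy defects have excess one, and the excesses of all other heavy defects sum to at most $\Lambda n/r^2$.

*Proof.* Fix $J$, and fix $\bar{\mathcal P}$ with $M\le r^{1/3}$. The *certificate* of a defect consists of its inner edges and of the outer edges of its pieces with $t\ge2$. Let $W_j$ be the sum of $\hat p^{\,|S|}$ over all sets $S$ that can be the certificate of a heavy defect of excess $j$. Here we allow every graph containing $J$ and every near partition with the given $\bar{\mathcal P}$.

Let such a defect have $y$ nodes. We have $a\le L<2j$ and $y\le\min(20j/h,\,n/\sqrt r)$. A multiset of $O(j)$ elements can be chosen from a set of size $O(j/h)$ in at most $\Lambda^j$ ways, and the numerical parameters of the defect take at most $\Lambda^j$ values. We specify the certificate in four steps, and we include a factor $\hat p$ for each of its edges.

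1. Take $a-1$ inner edges that form a spanning tree on the regions. Start at a node of the defect, for which there are $n$ choices, and explore the regions one after another by breadth-first search in $J$. Among the at most $5y$ edge ends examined, record those that leave their region. By (C2), there are at most $2L$ of these. Also record the positions in the search at which tree edges start. Each tree edge has at most $n$ choices for its other end, where a later search begins. This determines the regions and the tree edges, and it contributes at most $n\Lambda^j$, since $n\hat p\le\Lambda$.

2. For the other $u$ inner edges, choose the multiset of first ends and then each second end. This contributes at most $\Lambda^j(y/n)^u$.

3. There are at most $\tau$ pieces with $t\ge2$. Each of their fragments touches an inner edge or is itself a piece, so there are at most $2(a-1+u)+\tau\le6j$ such fragments. By (C1), they have at most $12j+2L\le16j$ boundary edges. Choose these boundary edges, and choose the displaced ends of the at most $2\tau$ outer edges in the certificate. This contributes at most $\Lambda^j$. It determines the fragments concerned, and hence which outer edges belong to the same piece.

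4. A piece lies in one community, so its outer edges all end in one class. A piece with $t$ outer edges therefore contributes at most $(n\hat p)^t\rho_t$, where $\rho_t=\sum_{D\in\bar{\mathcal P}}(|D|/n)^t$.

Consequently,
$$W_j\le n\Lambda^j\max\Bigl[(y/n)^u\prod\rho_t\Bigr],$$
where the product is over the pieces with $t\ge2$ and the maximum is subject to $u+\sum(t-1)=j$.

We have $|D|/n\le2g/r\le r^{-1/2}$, so that $\rho_t\le r^{-(t-1)/2}$. Together with $y/n\le r^{-1/2}$, this gives $W_j\le n\Lambda^jr^{-j/2}$.

For $j\le4$, we can do better. In this case $t\le5$ and $y/n\le1/r$. If class $D$ has $g_D$ cells, then $\sum_Dg_D^5\le r+(4M)^{5/2}\le2r$. Hence $\rho_t=O(r^{1-t})$ and $W_j\le\Lambda nr^{-j}$. Combining the two bounds,
$$eW_1\le\Lambda n/r,\qquad\sum_{j\ge2}e^jW_j\le\Lambda n/r^2.$$

Different defects have disjoint, non-empty certificates. Consider all families of disjoint possible certificates with excesses at least two that are present in $G$, and give each family the weight $\exp(\text{total excess})$. By Lemma 5(b), the expected sum of these weights is at most $\exp(\sum_{j\ge2}e^jW_j)$. By Markov's inequality, the probability that some family has total excess above $\sum_{j\ge2}e^jW_j+n/r^2$ is at most $e^{-n/r^2}$. The same argument applies to certificates of excess one. There are at most $r^r=e^{o(n/r^2)}$ choices for $\bar{\mathcal P}$, so a union bound completes the proof. ∎

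### 3. Stability of the trap

The two preceding lemmas imply that improving moves cannot leave the near partitions.

**Theorem 8.** There are constants $K,c>0$ with the following property. Let $K\log n\le d\le n^c$ and $1-1/d\le\gamma\le d$. Then whp the block model has a partition $\mathcal P_0$, all of whose communities have block proportions $\alpha_i+o(1)$, such that every partition reachable from $\mathcal P_0$ by improving moves

- agrees with $\mathcal P_0$ outside a set of $o(n)$ nodes,
- has no community with more than $n^{0.92}$ nodes, and
- has modularity $(2+o(1))/d$.

In particular, these properties hold for all iterations of Leiden started from $\mathcal P_0$, and for some subset optimal partition.

*Proof.* Let $\mathcal P$ be near, with $\mathcal H(\mathcal P)\ge\mathcal H(\mathcal P_0)$. Then $\Lambda g/r\le\frac14$. In Lemma 6, a defect that is not heavy contributes at most $-L/4$. A heavy defect of excess one has $L=1$ and contributes at most $\Lambda g/r$. Any other heavy defect contributes at most $j$. Lemma 7 now gives
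$$\frac{Mn}{2r^2}+\frac14\sum_{\text{not heavy}}L\ \le\ \Lambda\bigl(1+\sqrt{2M}\bigr)\frac n{r^2}.$$
It follows first that $M\le\Lambda$, and then that the sum on the left is at most $\Lambda n/r^2$. Heavy defects have $L<2j$. By Lemma 7 and (C2), every defect therefore has at most $\Lambda n/r^2$ nodes, which is less than the size of a cell. Summing over the defects, we conclude that
$$\text{every cell has a home},\qquad M\le\Lambda,\qquad|X|\le\Lambda n/r.\tag{C3}$$

Now apply any move to a partition that satisfies (C3). Only cells whose home is the source community can lose their home, change their home or acquire displaced nodes. There are at most $g$ such cells. Hence $|X|$ grows by at most $2gn/r$ and $M$ grows by at most $g^2$, so the new partition is near. By induction, (C3) holds along every sequence of improving moves from $\mathcal P_0$.

A partition satisfying (C3) agrees with $\mathcal P_0$ outside a set of $\Lambda n/r$ nodes, and its communities have at most $\Lambda n/r\le n^{0.92}$ nodes. By Lemma 5(c), it has $(1+o(1))n$ internal edges. Since $m=(1+o(1))dn/2$ and $\Pi\le\Lambda/r=o(1/d)$, its modularity is $(2+o(1))/d$. ∎

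## Appendix D: Bounds on modularity

In this appendix, graphs are arbitrary and may have weights and loops. As in [3, Appendix E], we compare two partitions through their intersection.

**Theorem 9.** Let $0<\gamma'\le\gamma\le1$, and let $\mathcal P$ be $\gamma$-separated and uniformly $\gamma'$-dense. Then
$$Q(\mathcal P)\ge(1-\gamma)\Bigl(1-\frac{1-Q^*}{\gamma'}\Bigr).$$
For $\gamma'=\gamma$ and every limiting value of $Q^*$ in $[1-\gamma,1)$, the bound is attained asymptotically by subset optimal partitions.

*Proof.* Let $\mathcal P^*$ maximise $Q$. Apply uniform density to all sets $S=C\cap C^*$ with $C\in\mathcal P$ and $C^*\in\mathcal P^*$, and sum the inequalities. This gives
$$\operatorname{cut}(\mathcal P^*)\ge\gamma'\Bigl(\Pi(\mathcal P)-\sum_S(\operatorname{vol}(S)/2m)^2\Bigr)\ge\gamma'\bigl(\Pi(\mathcal P)-\Pi(\mathcal P^*)\bigr).$$
Hence
$$\gamma'\,\Pi(\mathcal P)\le1-Q^*.\tag{D1}$$
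Lemma 1 gives $Q(\mathcal P)\ge(1-\gamma)(1-\Pi(\mathcal P))$, and the bound follows.

For tightness, let $x\in(0,1]$, and choose finitely many positive numbers $v_i$ with $\sum v_i=1$ and $\sum v_i^2=x$. Take nodes $(i,s)$ with $1\le s\le b$, where $i$ is the column and $s$ the row. Set
$$A_{(i,s),(i,t)}=\frac{\gamma v_i^2}{b^2}+\mathbf 1_{s=t}\frac{(1-\gamma)v_i}b,\qquad A_{(i,s),(j,t)}=\mathbf 1_{s=t}\frac{\gamma v_iv_j}b\quad(i\ne j).$$
Node $(i,s)$ has degree $v_i/b$, and $2m=1$. The function $B$ vanishes between distinct nodes of a column, and between a node and any other column. The partition into columns is therefore subset optimal. Its modularity is $(1-\gamma)(1-x)$. The partition into rows has modularity at least $1-\gamma x-1/b$, while $Q^*\le1-\gamma x$ by (D1). Letting $b\to\infty$ proves the claim. ∎

Gradually raising the resolution improves the bound. The logarithmic loss below resembles that of recursive partitioning [17].

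**Corollary 10.** Let $\gamma_t=(1+\varepsilon)^{t-T}$ for $0\le t\le T$, with $\gamma_0\le1/n$. Run Leiden to its limit at each of these resolutions in turn, starting each run from the previous limit. With $\zeta=1-Q^*$, the final partition satisfies
$$Q\ge1-(1+\varepsilon)\,\zeta\log(e/\zeta)\ge Q^*-1/e-\varepsilon.$$

*Proof.* Let $\mathcal P_t$ be the limit at $\gamma_t$, and let $f_t=\operatorname{cut}(\mathcal P_t)+\gamma_t\Pi(\mathcal P_t)$. Note that $1/n\le\zeta\le1$. Let $s$ be the last index with $\gamma_s\le\zeta$. Lemma 1 gives $f_s\le\zeta$. Since Leiden never lowers the quality, (D1) gives
$$f_{t+1}\le f_t+\varepsilon\gamma_t\Pi(\mathcal P_t)\le f_t+\varepsilon\zeta.$$
The first inequality follows from $T-s\le1+\log(1/\zeta)/\log(1+\varepsilon)$ and $\varepsilon\le(1+\varepsilon)\log(1+\varepsilon)$. The second follows from $\zeta\log(1/\zeta)\le1/e$ and $\zeta\log(e/\zeta)\le1$. ∎

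At $\gamma\ge1$, even the usual starting partition provides no guarantee.

**Theorem 11.** Fix $\gamma\ge1$. For every large $b$, there is a graph with edge weights one and two and with $Q^*\ge1-3/b$ on which every iteration of every run of Leiden from the singleton partition has $Q\le2/b$.

*Proof.* Arrange $b^3$ nodes in $b$ rows and $b^2$ columns. Join nodes in the same row with weight one, and nodes in the same column with weight two. All degrees equal $b^2+2b-3$. The row partition has $Q\ge1-3/b$, and the column partition has $Q\le2/b$. We have $B(u,v)=A_{uv}-\lambda$ for a constant $\lambda$ with $1/b\le\lambda<1$.

We show by induction that every community stays within a column. Consider a set $S$ that is examined for a move, and a community $D$ in another column. If $S$ is a whole column, then $B(S,D)=|D|(1-\lambda b)\le0$. Otherwise $B(S,D)\le(1-\lambda)|S|$. In that case, either the rest of the community of $S$ or another community in its column is non-empty and offers at least $(2-\lambda)|S|$. So $S$ is never sent to $D$.

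Two communities within one column are not $\gamma$-separated. Every iteration therefore returns the column partition. ∎

## Appendix E: Number of iterations

In this appendix, we show that the refinement phase detects bad cuts in dense networks.

The refinement of a community $C$ in a node optimal partition proceeds as follows [3]. All nodes start as singleton clusters and are visited in uniformly random order. A visited node $v$ that is still alone stays alone with weight one, or joins another cluster $T\subseteq C$ with weight $e^{B(v,T)/\theta}$. Only clusters with $B(v,T)\ge0$ and $B(T,C\setminus T)\ge0$ are eligible.

Call a cluster $T$ *detachable* if $B(T,C\setminus T)<0$. A detachable cluster is not a singleton and cannot be joined, so it survives as a node of the aggregate graph. The next local moving phase then makes at least one improving move.

Let $N=|C|$. Put $w(u,v)=B(u,v)$ for $u\ne v$ and $w(v,v)=0$, and extend $w$ to pairs of sets by summation.

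**Lemma 12.** Fix $W,\sigma>0$. Suppose that $|w(u,v)|\le W$ and $w(v,C)\ge\sigma N$ for all $u,v\in C$, and that $w(S,C\setminus S)\le-\sigma N^2$ for some $S\subseteq C$. For large $N$ and all $0<\theta\le1$, the refinement of $C$ produces a detachable cluster with probability at least $\exp(-O(1/\theta+\theta\log^2N))$.

*Proof.* For a partition $\mathcal R$ of $C$, let $\phi(\mathcal R)=\frac12\sum_{T\in\mathcal R}w(T,T)$. If $\phi(\mathcal R)>\phi(\{C\})$, some part of $\mathcal R$ is detachable. We may ignore the eligibility condition $B(T,C\setminus T)\ge0$, because it has no effect before a detachable cluster has appeared.

*A target partition.* Let $\beta=\sigma/2$, and let $w'=w-\beta$ off the diagonal. Let $\mathcal R^*$ maximise the analogue of $\phi$ for $w'$. Comparison with $\{S,C\setminus S\}$ gives
$$\phi(\mathcal R^*)\ge\phi(\{C\})+\beta N^2.$$
By optimality, every $Z\in\mathcal R^*$ satisfies $w'(Z,C\setminus Z)\le0$ and $w'(T,Z\setminus T)\ge0$ for all $T\subseteq Z$. The first inequality gives $\sigma N|Z|\le w(Z,C)\le W|Z|^2+\beta N|Z|$. Hence $|Z|\ge\beta N/W$, and $\mathcal R^*$ has $\kappa\le W/\beta$ parts, which we use as labels.

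*An ideal process.* Let $t_0=\lceil K_3(1+\theta\log N)\rceil$, with $K_3$ a large constant. Visit the nodes in a random order $v_1,\dots,v_N$, and let $U_t=\{v_1,\dots,v_t\}$. The nodes in $U_{t_0}$ receive their labels from $\mathcal R^*$. Each later node $v$ joins one of the $\kappa$ labelled clusters $T$ with $w(v,T)\ge0$, with probability proportional to $e^{w(v,T)/\theta}$. If there is no such cluster, it joins the best one. We show that the following events hold simultaneously with probability at least $\beta/(2W)$.

(i) Each set $Z\cap U_{t_0}$ is non-empty and can be ordered so that every node has non-negative total weight to its predecessors.

(ii) We have $w(v_{t+1},U_t)\ge\sigma t/2$ for all $t\ge t_0$.

(iii) The final partition has $\phi>\phi(\{C\})$.

For (i), we use the sampling theorem for cuts [18]. For a symmetric matrix with bounded entries, consider the maximum cut value divided by the squared number of nodes. The theorem states that restricting to a random set of $t$ nodes changes this ratio by an amount that tends to zero in probability as $t\to\infty$, uniformly in the matrix.

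Let $Z'=Z\cap U_{t_0}$. Apply this theorem to $-w'$ on $Z$, and apply Hoeffding's inequality. With probability tending to one as $K_3\to\infty$, we obtain $|Z'|\ge\beta t_0/(2W)$ and
$$w(v,Z')\ge\tfrac12\beta|Z'|\quad(v\in Z'),\qquad w'(T,Z'\setminus T)\ge-\tfrac{\beta^3}{4W^2}|Z'|^2\quad(T\subseteq Z').$$
These bounds imply $w(T,Z'\setminus T)\ge0$ for all $T$. The first applies if one side has at most $\beta|Z'|/(2W)$ nodes, and the second applies otherwise. As in [3, Theorem 1], every proper initial segment $T$ can thus be extended by a node with $w(v,T)\ge0$. This gives (i).

By Hoeffding's inequality, (ii) fails with probability at most $\sum_{t\ge t_0}e^{-\sigma^2t/(8W^2)}$. For large $K_3$, each of (i) and (ii) therefore fails with probability at most $\beta/(4W)$.

For (iii), we adapt the martingale of [12]. Let $a_t(v)\in\mathbb R^\kappa$ be the distribution of the label that an unvisited node $v$ would receive if it were $v_{t+1}$. For $v\in U_t$, let $x_t(v)=y_t(v)$ be the indicator vector of its label. For other nodes, let $y_t(v)=0$ and $x_t(v)=\frac1t\sum_{s<t}a_s(v)$. Extend $\phi$ by $\phi(x)=\frac12\langle x,wx\rangle$. Then $x_{t_0}$ represents $\mathcal R^*$, and $x_N$ represents the final partition.

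For $t<N$, define
$$\xi_t=\frac{y_t-(t/N)x_t}{N-t},\qquad\xi_0=0.$$
For a visited node, $\xi_t(v)=y_t(v)/N$ is constant. An unvisited node is chosen next with probability $1/(N-t)$. If it is chosen, $\xi_{t+1}(v)$ has mean $a_t(v)/N$. Otherwise
$$\xi_{t+1}(v)=-\frac{t\,x_t(v)+a_t(v)}{N(N-t-1)}.$$
Hence $\xi_t$ is a martingale. The chosen node contributes at most $1/(N-t)$ to $\|\xi_{t+1}-\xi_t\|_1$, and the other nodes together contribute $1/(N-t)$. Each entry of $w\xi_t$ therefore has second moment at most $4W^2t/(N-t)^2$. It follows that
$$e_t(v)=\bigl\|(wx_t)(v)-\tfrac Nt(wy_t)(v)\bigr\|_\infty\quad\text{satisfies}\quad\mathbb E\,e_t(v)^2\le\frac{4\kappa W^2N^2}t.$$

For $t\ge t_0$, the expected gain of the label drawn from $a_t(v)$ is within $\theta\log\kappa$ of the largest entry of $(wy_t)(v)$. Hence
$$\langle a_t(v)-x_t(v),(wx_t)(v)\rangle\ge-\tfrac Nt\theta\log\kappa-2e_t(v).$$
For an unvisited node, the conditional mean of $x_{t+1}(v)-x_t(v)$ is $\frac{N}{(N-t)(t+1)}\bigl(a_t(v)-x_t(v)\bigr)$. Also, $\|x_{t+1}-x_t\|_1\le4N/t$. Expanding $\phi$ and applying the Cauchy–Schwarz inequality to the sum over unvisited nodes gives
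$$\mathbb E[\phi(x_{t+1})-\phi(x_t)]\ge-N^2\Bigl(\frac{\theta\log\kappa+8W}{t^2}+\frac{4\sqrt\kappa\,W}{t^{3/2}}\sqrt{\frac N{N-t}}\Bigr).$$
The losses for $t_0\le t<N$ sum to $O(N^2/\sqrt{t_0})$. For large $K_3$, we thus have $\mathbb E\,\phi(x_N)\ge\phi(\{C\})+\beta N^2/2$. Since $\phi(x_N)-\phi(\{C\})\le WN^2/2$, event (iii) has probability at least $\beta/W$.

*The actual process.* Condition on a set $U_{t_0}$ that satisfies (i). The refinement visits this set in a suitable order with probability at least $1/t_0!$. We require the first node of each label to stay alone and each later node to join its label. Each of these choices has probability at least $N^{-1}e^{-Wt_0/\theta}$.

From then on, consider a trajectory of the ideal process that satisfies (ii). For large $K_3$, some labelled cluster offers each visited node a gain of at least $\sigma t_0/(2\kappa)\ge W+3\theta\log N$. The singleton options have total weight at most $Ne^{W/\theta}$, so one of them is selected with probability at most $N^{-2}$. Conditional on not selecting one, the actual and ideal rules coincide. The actual process therefore follows this trajectory with at least half of its ideal probability.

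The probability of producing a detachable cluster is consequently at least
$$\frac{\beta}{4W}\,N^{-2t_0}e^{-Wt_0^2/\theta}=\exp\bigl(-O(1/\theta+\theta\log^2N)\bigr),$$
where we used $1/\theta+\theta\log^2N\ge2\log N$. ∎

It remains to verify the hypotheses of the lemma. The condition $\gamma<1$ supplies the required lower bound on $w(v,C)$.

**Theorem 13.** Fix $0<\varepsilon<\gamma<1$ and $\delta>0$. There is a constant $K$ such that the following holds for large $n$ and all $0<\theta\le1$. Let $G$ be a simple unweighted graph with minimum degree at least $\delta n$, and iterate Leiden indefinitely from any partition. The expected number of outputs that are not both node optimal and uniformly $(\gamma-\varepsilon)$-dense is at most $\exp\bigl(K(1/\theta+\theta\log^2n)\bigr)$.

*Proof.* Every output is $\gamma$-separated. If an output is not node optimal, the next iteration improves it. Suppose that it is node optimal but not uniformly $(\gamma-\varepsilon)$-dense. We have $|w|\le W=1/\delta$.

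By Lemma 1, every community satisfies $|C|^2\ge(1-\gamma)\delta n|C|$. Hence $|C|\ge(1-\gamma)\delta n$, and there are at most $1/((1-\gamma)\delta)$ communities. For $v\in C$,
$$\sum_Dw(v,D)\ge B(v,V)\ge(1-\gamma)\delta n,$$
and by node optimality the term $D=C$ is the largest. Thus $w(v,C)\ge\sigma_0n$, where $\sigma_0=(1-\gamma)^2\delta^2$.

Since uniform density fails, some $S\subseteq C$ satisfies $w(S,C\setminus S)<-\varepsilon\delta^2|S|\,|C\setminus S|$. On the other hand, $w(S,C\setminus S)\ge|S|(\sigma_0n-W|S|)$, so that $|S|>\sigma_0n/W$. The same holds for $C\setminus S$. Lemma 12 therefore applies with $\sigma=\varepsilon\delta^2(\sigma_0/W)^2$.

Every output counted in the theorem is thus followed by a strict improvement with conditional probability at least $\exp(-O(1/\theta+\theta\log^2n))$. The quality $\mathcal H$ is determined by the number of internal edges and by the integer $\sum_C\operatorname{vol}(C)^2$, so it takes at most $n^6$ values. There are consequently at most $n^6$ improvements, and the bound follows. ∎

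Theorems 3 and 9 require only the approximate density provided here. In particular, consider a block model with $d$ of order $n$, a fixed resolution $\gamma\in(\mu,1)$ and $\theta=1/\log n$. Whp over the graph, Leiden reaches the planted partition from any starting partition in polynomially many iterations in expectation.
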